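\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bos}{\langle\mathtt{s}\rangle}
\newcommand{\val}{\mathtt{Val}}
\newcommand{\res}{\mathtt{Res}}
\newcommand{\softmax}{\mathsf{SoftMax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Removing Extreme Tokens: A Sharp Outlier--Sample\\ Trade-off for SGD on a Simplified Attention Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention sinks, value-state drains and residual-state peaks appear together in pretrained transformers, and the peaks are an obstacle to quantization. Guo et al.\ (2024) asked whether eliminating these \emph{extreme-token phenomena} helps or hurts. We answer this question for a simplified attention head that must learn a skill needed on only a fraction $p$ of the samples. The head has a fixed bigram predictor, fixed attention patterns within the context, centered context features, and one outlier coordinate that acts only through normalization. Its sink logits, value states and outlier are trained jointly by single-sample SGD on the cross-entropy loss, starting from small value states.

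We prove that gradient noise alone produces all three phenomena, even from a point at which gradient flow is stationary. We then determine what the peak is worth. Suppose that it is clipped at a height $M$ above a fixed constant, and that step sizes are at most $c/\log(1/p)$. For small $p$, the sample complexity of the best step-size schedule is
\[
\Theta\big(p^{-4}M^{-12}+p^{-1}\log^{3/2}(1/p)\big).
\]
The lower bound holds for all adaptive schedules. A bounded peak therefore raises the sample complexity from nearly $1/p$ to its fourth power, and learning from nearly $1/p$ samples requires a peak of height $p^{-1/4}$, up to logarithms. A sigmoid output gate attains the fast rate with no extreme token.
\end{abstract}

\section{Introduction}

Transformer language models treat a few tokens, most often the first token $\bos$, very differently from all others. \citet{guo2024active} group three symptoms under the name \emph{extreme-token phenomena}:
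\begin{itemize}[leftmargin=2em]
\item[-] \textbf{Attention sinks} \citep{xiao2023}: many heads send most of their attention to these tokens.
\item[-] \textbf{Value-state drains} \citep{guo2024value}: the same tokens have unusually small value states.
\item[-] \textbf{Residual-state peaks} \citep{sun2024}: a few coordinates of their residual states are extremely large.
\end{itemize}
Using the Bigram-Backcopy (BB) task, \citet{guo2024active} trace these phenomena to heads that are active on trigger tokens and dormant elsewhere. Their dynamical theorem concerns gradient flow after the active skill has been learned. It shows that the sink logits grow when the sink value is frozen, and that the sink value converges when the logits are frozen. It also exhibits global minimizers of the simplified loss that have no sink. They close by asking whether it is essential or beneficial to eliminate the phenomena.

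Experiments suggest that the answer depends on the method. \citet{qiu2026} report that clipping residual states during pretraining worsens the loss or causes divergence, and that gated attention makes clipping far less harmful. The cost of clipping is puzzling, because a pre-norm head can represent a sink with zero value without any large activation. We are not aware of an earlier theorem that relates the size of the peak to what training can learn.

This work proves such a relation for a simplified head. A head that is needed on a fraction $p$ of the samples must become nearly dormant on the others before it can learn its skill. It does so by attending to $\bos$. The value state of $\bos$ is itself trained, however, and carries gradient noise, which pushes attention away again. A residual-state peak suppresses this noise through normalization. Our results, all for the model and the single-sample SGD of Section~\ref{sec:model}, are as follows.
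\begin{enumerate}[leftmargin=2em]
\item In Section~\ref{sec:noise}, we show that SGD with a small constant step size $\eta$ creates all three phenomena before the skill is learned, and even if triggers never occur. Over an explicit range of times $t$, the smallest sink logit is $\frac12\log(\eta^2t)+O(1)$, the sink value drains, and the peak has order $(\eta^2t)^{1/4}$ (Theorem~\ref{thm:emerge}).
\item In Section~\ref{sec:threshold}, we find a critical peak height $(\eta/p^2)^{1/8}$, for $Cp^2\le\eta\le c/\log(1/p)$. If the peak is clipped a constant factor above this height, the skill is learned in $\Theta(\eta^{-3/2}p^{-1})$ steps. If it is clipped a constant factor below, the skill is not learned for $e^{c/\eta}$ steps (Theorem~\ref{thm:threshold}).
\item In Section~\ref{sec:tradeoff}, we prove our main result: matching upper and lower bounds on the sample complexity as a function of the clipping height, over all adaptive schedules of small step sizes (Theorem~\ref{thm:tradeoff}).
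\item In Section~\ref{sec:gate}, we show that a sigmoid output gate attains the unclipped rate without a sink token (Theorem~\ref{thm:gate}). Table~\ref{tab:summary} summarizes the comparison.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
Attention head & Samples needed to learn the skill\\ \hline
SoftMax, unclipped peak & $\Theta(p^{-1}\log^{3/2}(1/p))$\\ \hline
SoftMax, peak clipped at $M$, with $C\le M\le(\bar\eta/p^2)^{1/8}$ & $\Theta(p^{-4}M^{-12})$\\ \hline
Sigmoid output gate, no sink token & $O(p^{-1}\log^{3/2}(1/p))$\\ \hline
\end{tabular}
\caption{Sample complexity in the model of Section~\ref{sec:model}, for small $p$ and the best schedule of step sizes bounded by $\bar\eta=c/\log(1/p)$. Seeing the first trigger already takes $1/p$ samples on average.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The closest theoretical work is \citet{guo2024active}. We take from it the task, the parallel attention--MLP architecture, the per-token sink logits, and the idea of describing the peak by one trainable scalar. \citet{varre2026} prove that gradient flow polarizes the attention weights when values and logits are trained jointly on a logistic loss with a fixed target. \citet{ranmilo2026} proves that sinks are necessary for softmax attention to represent a trigger-conditional task, and \citet{sukenik2026} compare the representation costs of sinks and diagonal attention. These results concern deterministic dynamics or expressivity. In our model the clipping height does not change the set of representable predictors, so its entire cost arises in training.

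Two recent papers propose functions for the peak. \citet{qiu2026} argue that outliers rescale the other coordinates through normalization, and observe very small normalization gains on outlier coordinates. Our model builds in this observation. \citet{chen2026} argue that peaks regulate the gradients that accumulate at sink tokens. They support this with experiments and with gradient bounds at fixed parameters. Our mechanism is close in spirit to both proposals. We add a proof that training produces the peak, together with the height that is needed and the sample cost of forbidding it. Output gates were proposed as a remedy by \citet{bondarenko2023} and studied at scale by \citet{qiu2025}.

The slow drift of SGD toward flat or low-noise regions is well established \citep{blanc2020,damian2021,li2022,chen2023}. \citet{liu2025} show in a toy valley that this drift can block progress when the step size is large. Our lower bound is a rigorous instance of such trapping in an attention head. Our analysis of the peak uses a conservation law of gradient flow that finite steps violate, an idea found in \citet{arora2019} and \citet{kunin2021}. Our probabilistic tools are standard drift and martingale arguments \citep{freedman1975,hajek1982}.

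\subsection{Preliminaries and notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf 1$ for the all-ones vector. The value state and the residual state of $\bos$ are $\val_{\bos}$ and $\res_{\bos}$.

The letters $c$ and $C$ denote suitably small and suitably large positive constants, which may change between occurrences. They depend only on the distributions in Assumption~\ref{ass:data}, the initial sink logits and the target accuracy $\varepsilon$. They never depend on $p$, $M$, the step sizes or time. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{Extreme-token Phenomena in the Rare-Trigger Bigram-Backcopy Task}

\subsection{The task and a simplified architecture}\label{sec:model}

\paragraph{The task.} The vocabulary has size $V\ge3$. A sample consists of a query token, a context feature $x\in\R^d$ and a next token $y$. Samples are independent. For a mixing weight $p\in[0,1/2]$, they are drawn as follows.
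\begin{itemize}[leftmargin=2em]
\item \emph{Bigram sample, with probability $1-p$.} Draw a non-trigger token $v\sim\pi$. Then draw $x\sim\mathcal D_v$ and $y\sim P_v$ independently.
\item \emph{Trigger sample, with probability $p$.} Draw $(x,y)\sim\mathcal Q$.
\end{itemize}
We vary $p$ with $(\pi,P_v,\mathcal D_v,\mathcal Q)$ fixed, as one varies the weight of a domain in a data mixture. For $W\in\R^{V\times d}$, define the trigger risk $F(W)=\E_{\mathcal Q}[-\log\softmax(Wx)_y]$, and let $F^\star=\inf F$.

\begin{assumption}\label{ass:data}
The distributions $\pi$ and $P_v$ have positive entries, and $\|x\|\le1$ always. For each non-trigger token $v$, we have $\E_{\mathcal D_v}[x]=0$ and $\E_{\mathcal D_v}[xx^\top]\succ0$. Finally, $F^\star<F(0)$.
\end{assumption}

To obtain the BB task, embed the tokens as the vertices of a centered regular simplex of radius $1/2$ in $\R^{V-1}$. On a trigger, let $y$ be the preceding token and $x$ its embedding, so that $F^\star=0$. On a non-trigger token $v$, let $x$ be the average embedding of the $n\ge3$ context tokens, minus its conditional mean given $v$. Its covariance is positive definite, because the context $(v,\dots,v,w,v)$ has positive probability for every token $w$. Our results hold for every skill $\mathcal Q$ that satisfies Assumption~\ref{ass:data}.

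\paragraph{The architecture.} The trainable parameters are the sink logits $\alpha_v\in\R$, the value matrix $W$, the value weights $\beta\in\R^V$ of $\bos$, and the peak height $m\in\R$. Put
\[
a_v=\frac1{1+e^{\alpha_v}},\qquad b_v=1-a_v,\qquad \kappa=\frac1{\sqrt{1+m^2}}.
\]
The query $v$ gives attention weight $b_v$ to $\bos$ and total weight $a_v$ to the context. The output logits are
\begin{equation}\label{eq:model}
\log P_v+b_v\,\kappa\beta+a_vWx\quad\text{on a non-trigger token }v,\qquad\qquad Wx\quad\text{on a trigger.}
\end{equation}
Besides the centering in Assumption~\ref{ass:data}, this makes three simplifications.
\begin{itemize}[leftmargin=2em]
\item \emph{Fixed bigram predictor.} The MLP contributes $\log P_v$, as in \citet{guo2024active}.
\item \emph{Fixed patterns within the context.} The trigger already attends to the right place. A non-trigger token learns only how to divide its attention between $\bos$ and the context.
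\item \emph{The outlier acts through normalization.} The state $\res_{\bos}=(1,m)$ has an ordinary coordinate and an outlier coordinate. Normalization maps it to $(\kappa,\kappa m)$, and the gain on the outlier coordinate is zero. Hence $\|\res_{\bos}\|=1/\kappa$ and $\val_{\bos}=\kappa\beta$.
\end{itemize}
Since $\beta$ is unconstrained, every value of $m$ gives the same set of predictors.

\paragraph{The training algorithm.} We start from $m_0=1$ and arbitrary fixed sink logits. For instance, $\alpha_v=-\log n$ gives uniform attention. The initial weights $\beta_0$ and $W_0$ have norm at most $c$ and zero column sums, and may be zero.

At step $t$, we draw one sample and take a gradient step of size $\eta_t$ on its cross-entropy loss, in all parameters at once. We then replace $m$ by $\min\{m,M\}$, where $M\in[1,\infty]$ is the \emph{clipping height}. The case $M=\infty$ is plain SGD. A \emph{schedule bounded by $\bar\eta$} is any rule that chooses $\eta_t\in[0,\bar\eta]$ from the samples seen before step $t$.

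Fix $\varepsilon\in(0,F(0)-F^\star)$. The number of samples used to learn the skill is
\[
\tau=\min\{t:F(W_t)\le F^\star+\varepsilon\}.
\]
All theorems below are stated in this setting and under Assumption~\ref{ass:data}.

\subsection{Gradient noise creates sinks, drains and peaks}\label{sec:noise}

\begin{theorem}[Emergence of the three phenomena]\label{thm:emerge}
Let $M=\infty$, $p\in[0,1/2]$ and $\eta_t=\eta\in(0,c]$. With probability at least $1-e^{-c/\eta}$, the following hold for every $t$ with
\[
\eta^{-2}\le t\le\min\{c\,\eta^{-3/2}p^{-1},\,e^{c/\eta}\}.
\]
\begin{itemize}[leftmargin=2em]
\item[\textup{(a)}] (Attention sink) $\big|\min_v\alpha_{v,t}-\tfrac12\log(\eta^2t)\big|\le C$.
\item[\textup{(b)}] (Value-state drain) For every non-trigger token $v$,
\[
\sum_{t\le j<2t}\|\val_{\bos,j}\|^2\le\frac{C}{\sqrt{\eta^2t}}\sum_{t\le j<2t}\E_{x\sim\mathcal D_v}\|W_jx\|^2 .
\]
\item[\textup{(c)}] (Residual-state peak) $\|\res_{\bos,t}\|\asymp(\eta^2t)^{1/4}$.
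\item[\textup{(d)}] (The skill comes later) $\tau>2t$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:emerge}. When $p=0$, $\beta_0=0$ and $W_0=0$, the initial point minimizes the population loss, so gradient flow never moves. In that case all three phenomena are due to sampling noise.

\citet{guo2024active} observe linear growth of the peak under Adam and no visible peak under large-batch SGD. Theorem~\ref{thm:emerge} covers neither experiment. It shows that SGD does produce a peak, but only as the fourth root of the accumulated noise.

\paragraph{The noise-shielding mechanism.} The following heuristic explains the exponents, and the appendix makes it rigorous. Write $a$ for the attention weight on the context. Gradient noise keeps $\|W\|^2$ and $\|\beta\|^2$ at order $\eta$. Trigger samples add to $W$ a useful component of size $p/a^2$. The context values push a sink logit up at rate $\eta a^2\|W\|^2$, and the sink value pushes it down at rate $\eta a\kappa^2\|\beta\|^2$. Ignoring constants, its drift per step is
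\begin{equation}\label{eq:heuristic}
\underbrace{\eta^2a^2}_{\text{noise in the context values}}+\underbrace{\eta p^2/a^2}_{\text{rare skill}}-\underbrace{\eta^2a\kappa^2}_{\text{noise in the sink value}}.
\end{equation}
The two noise terms balance at $a\approx\kappa^2$, so the sink deepens only as the peak grows. The skill takes over once $a^4\lesssim p^2/\eta$, which requires $m^8\gtrsim\eta/p^2$. If $m\le M$, the step size must be reduced to $p^2M^8$, and the drift is then only $p^4M^{12}$.

\section{The Cost of Eliminating Extreme Tokens}

From now on, $p\in(0,1/2]$.

\subsection{A critical peak height}\label{sec:threshold}

\begin{theorem}[Threshold at a constant step size]\label{thm:threshold}
Let $\eta_t=\eta\in(0,c]$. Each of the following holds with probability at least $1-e^{-c/\eta}$.
\begin{itemize}[leftmargin=2em]
\item[\textup{(a)}] (Low peak) If $M^8\le c\,\eta/p^2$, then $\tau>e^{c/\eta}$. Moreover, $\min_v\alpha_{v,t}\le2\log M+C$ for all $t\le e^{c/\eta}$.
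\item[\textup{(b)}] (High peak) If $M^8\ge C\eta/p^2$ and $Cp^2\le\eta\le c/\log(1/p)$, then $\tau\asymp\eta^{-3/2}p^{-1}$. Moreover, the excess risk on bigram samples at time $\tau$ is at most $C(p^2/\eta)^{1/4}$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. For example, take $\eta=p$ with $p$ small. The critical height is then $p^{-1/8}$. Changing $M$ by a constant factor across this height changes the learning time from order $p^{-5/2}$ to more than $e^{c/p}$.

\subsection{The trade-off between outliers and samples}\label{sec:tradeoff}

One might hope to avoid the slowdown by decaying, cycling or adapting the step size. Our main theorem determines how much such tuning can recover.

\begin{theorem}[Sharp trade-off]\label{thm:tradeoff}
Let $Cp^2\le\bar\eta\le c/\log(1/p)$ and $M\in[1,\infty]$. Define
\[
T^\star=\max\big\{p^{-4}M^{-12},\ \bar\eta^{-3/2}p^{-1}\big\}.
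\]
\begin{itemize}[leftmargin=2em]
\item[\textup{(a)}] (Lower bound) For every schedule bounded by $\bar\eta$, we have $\tau>cT^\star$ with probability at least $1-e^{-c/\bar\eta}$.
\item[\textup{(b)}] (Upper bound) If $M\ge C$, the constant step size $\eta=\min\{\bar\eta,\,cp^2M^8\}$ gives $\tau\le CT^\star$ with probability at least $1-e^{-c/\bar\eta}$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. An unclipped run coincides with the clipped run on the same samples until $m$ first exceeds $M$. Part (a) therefore gives the following statement about plain SGD.

\begin{corollary}[Fast learning requires a peak]
Let $\bar\eta$ be as in Theorem~\ref{thm:tradeoff}, and run SGD without clipping, with any schedule bounded by $\bar\eta$. For every $M'\ge1$,
\[
\mathbb P\Big(\tau\le c\,p^{-4}(M')^{-12}\ \text{ and }\ \max_{t\le\tau}m_t\le M'\Big)\le e^{-c/\bar\eta}.
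\]
\end{corollary}

In particular, a run that learns the skill from $p^{-1}\operatorname{polylog}(1/p)$ samples must, except with small probability, build a peak of height $p^{-1/4}/\operatorname{polylog}(1/p)$.

\subsection{An output gate removes the cost}\label{sec:gate}

The \emph{gated head} is obtained by deleting the term $b_v\kappa\beta$ from Eq.~\eqref{eq:model}. It attends only to the context, and on a non-trigger token its output is multiplied by the sigmoid gate $a_v$. It has no sink token, and the negative term in Eq.~\eqref{eq:heuristic} is absent.

\begin{theorem}[Fast learning without extreme tokens]\label{thm:gate}
Train the gated head with a constant step size $\eta$, where $Cp^2\le\eta\le c/\log(1/p)$. Then $\tau\le C\eta^{-3/2}p^{-1}$ with probability at least $1-e^{-c/\eta}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Conclusions}

In the head studied here, the three extreme-token phenomena have a common cause and a measurable benefit. Gradient noise raises the peak, the peak quiets the sink value, and a quiet sink lets the head become dormant enough to learn a rare skill. Clipping the peak has a polynomial sample cost that no schedule of small step sizes avoids. An output gate removes the extreme token without this cost.

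These are theorems about one simplified head, and we report no experiments. The constants depend on the vocabulary and the data distribution. We do not treat several heads, trainable MLPs, minibatches or Adam, and the exponents may differ in those settings. The lower bound also assumes one step size for all parameters, so it does not exclude remedies that damp the gradient of the sink value directly, such as that of \citet{chen2026}. The theory suggests a test for large models: clipping peaks during pretraining should harm rare domains first, and more so at large learning rates.

\appendix

\section{Drift Inequalities and Trajectory Bounds}\label{app:tools}

Fix a schedule bounded by $\bar\eta$. We use the notation
\[
\bar a=\max_va_v,\qquad \bar b=\max_vb_v,\qquad q=\bar b\kappa,\qquad S_t=\sum_{j<t}\eta_j^2,\qquad \rho_t=\max\{(1+S_t)^{-1/2},M^{-2}\}.
\]
The sequence $\rho_t$ is nonincreasing, and $\rho_0=1$. We write $\Delta$ for a one-step increment and $\E_j$ for the expectation given the samples before step $j$. For a time interval $[s,t)$, we write $[g]=g_t-g_s$. Unlabeled sums run over $s\le j<t$, with the index $j$ suppressed.

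\subsection{One step of SGD}

Let $r$ be the predicted distribution minus the one-hot vector of $y$. Then $\|r\|^2\le2$ and $r\perp\mathbf 1$. On a bigram sample with query $v$, the updates before clipping are
\begin{equation}\label{eq:updates}
\Delta W=-\eta a_vrx^\top,\quad \Delta\beta=-\eta b_v\kappa r,\quad \Delta\alpha_v=\eta a_vb_v\ip r{Wx-\kappa\beta},\quad \Delta m=-m\kappa^2\ip\beta{\Delta\beta}.
\end{equation}
On a trigger sample, $\Delta W=-\eta rx^\top$ and nothing else changes. In particular, $\beta$ and the columns of $W$ remain orthogonal to $\mathbf 1$.

The excess bigram risk caused by a logit perturbation $f$ is $\psi_v(f)=\log\sum_iP_{vi}e^{f_i}-\ip{P_v}f$. This function is convex and has bounded third derivatives, with $\nabla\psi_v(0)=0$ and $\nabla^2\psi_v\preceq I$. On bounded sets, it is strongly convex along $\mathbf 1^\perp$. We have $\E[r\mid v,x]=\nabla\psi_v(b_v\kappa\beta+a_vWx)$. Expand this around $b_v\kappa\beta$ and use $\E[x\mid v]=0$. For bounded $W$ and $\beta$, we get
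\begin{equation}\label{eq:means}
\begin{gathered}
\|\E[rx^\top\mid v]\|\le a_v\|W\|,\qquad \E[\ip r{Wx}\mid v]\asymp a_v\|W\|^2,\\
\E[r\mid v]=\nabla\psi_v(b_v\kappa\beta)+O(a_v^2\|W\|^2),\qquad \ip{\nabla\psi_v(b_v\kappa\beta)}\beta\asymp b_v\kappa\|\beta\|^2 .
\end{gathered}
\end{equation}
Given $(v,x)$, the covariance of $r$ is $\operatorname{diag}(P_v)-P_vP_v^\top$, which is positive definite on $\mathbf 1^\perp$. Hence, for every matrix $U$ with $\|U\|=1$ and zero column sums,
\begin{equation}\label{eq:noise}
\E[\|r\|^2\mid v]\ge c,\qquad \E[\ip r{Ux}^2\mid v]\ge c .
\end{equation}
Finally, $F$ is convex and $\sqrt2$-Lipschitz, and $\nabla F$ is $1$-Lipschitz.

\subsection{The stopping time and the good event}

Fix $W^\circ$ with zero column sums and $F(W^\circ)\le F^\star+\varepsilon/2$. By convexity,
\begin{equation}\label{eq:regret}
\ip{\nabla F(W_j)}{W_j-W^\circ}\ge\varepsilon/2\qquad\text{for }j<\tau .
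\end{equation}
For $\|\beta\|\le1$, let $\varphi_v(W)=\E_{\mathcal D_v}\psi_v(b_v\kappa\beta+a_vWx)-\psi_v(b_v\kappa\beta)$. Taylor expansion gives $\varphi_v(W^\circ)\le a_v^2\|W^\circ\|^2/2$, and $\varphi_v(W)\ge ca_v^2$ when $\|W\|=1$. Since $\varphi_v$ is convex and vanishes at $0$, we get $\varphi_v(W)\ge ca_v^2\|W\|$ for $\|W\|\ge1$. We can therefore fix a constant $R\ge\|W^\circ\|+3$ such that
\begin{equation}\label{eq:confine}
\ip{\nabla\varphi_v(W)}{W-W^\circ}\ge\varphi_v(W)-\varphi_v(W^\circ)\ge a_v^2\qquad\text{whenever }\|W-W^\circ\|\ge R-1 .
\end{equation}

\paragraph{Order of the constants.} After $R$, we fix the thresholds $\delta_1,\delta_2,\Lambda,\delta_3$ in the order in which they appear below. We then take a small $\zeta>0$, and then a small $\theta\le\zeta^2/4$. The upper bound on $\bar\eta$ is chosen last. Unnamed constants in the estimates may depend on thresholds fixed in earlier lemmas, but not on the current threshold, on $\zeta$ or on $\theta$. The constants in the theorems may depend on all of these.

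We take $\zeta$ small enough that $\|W\|\le\zeta$ implies $F(W)>F^\star+\varepsilon$. The condition on the initialization is $\|W_0\|,\|\beta_0\|\le\zeta/2$.

Set $L=\theta^2/\bar\eta$ and $H=\lfloor e^{L/4}\rfloor$. Let $\sigma$ be the first time $t$ at which
\begin{equation}\label{eq:stop}
t=H,\quad\text{or}\quad t=\tau,\quad\text{or}\quad\rho_t^2<p,\quad\text{or}\quad\|W_t-W^\circ\|>R,\quad\text{or}\quad\|\beta_t\|>\zeta .
\end{equation}
Before $\sigma$, each parameter changes by at most $C\bar\eta$ per step. In particular, $\|\beta_\sigma\|\le2\zeta$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $Z_j$ be determined by the samples up to and including step $j$. Suppose that $\lambda|Z_j|\le1$ for a fixed $\lambda>0$. With probability at least $1-8e^{-L/2}$, for all $s\le t\le H$,
\[
\Big|\sum(Z_j-\E_jZ_j)\Big|\le\lambda\sum\E_jZ_j^2+L/\lambda .
\]
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_j\exp(\pm\lambda(Z_j-\E_jZ_j)-\lambda^2\E_jZ_j^2)\le1$. By Markov's inequality, each sign and interval fails with probability at most $e^{-L}$. There are at most $2(H+1)^2\le8e^{L/2}$ such choices.
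\end{proof}

Since $(V-1)d\ge2$, we can choose $U$ with $\|U\|=1$, zero column sums and $\ip U{\nabla F(0)}=0$. Put $w=\ip UW$ and $G=\|W-W^\circ\|^2$. Apply Lemma~\ref{lem:conc} with $\lambda=\theta/\bar\eta$, so that $L/\lambda=\theta$, to each of
\[
\Delta\alpha_v,\quad\Delta\|\beta\|^2,\quad\Delta\|W\|^2,\quad\Delta(w^2),\quad\Delta G,\quad\|\Delta\beta\|^2/\kappa^2,
\]
multiplied by $1\{j<\sigma\}$. The resulting \emph{good event} has probability at least $1-e^{-c/\bar\eta}$. The remaining lemmas are deterministic statements on this event.

\subsection{Drift inequalities}

For an interval $[s,t)$ with $t\le\sigma$, define
\begin{gather*}
X=\sum\eta\bar a^2\|W\|^2,\qquad Y=\sum\eta q^2\|\beta\|^2,\qquad \Xi=\sum\eta\kappa\|\beta\|\,\bar a^2\|W\|^2\le\zeta X,\\
A_v=\sum\eta a_v^2b_v\|W\|^2,\qquad B_v=\sum\eta a_vb_v^2\kappa^2\|\beta\|^2 .
\end{gather*}

\begin{lemma}\label{lem:drift}
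On every such interval,
\begin{gather}
cA_v-CB_v-\theta\le[\alpha_v]\le CA_v-cB_v+\theta,\label{eq:alpha}\\
-CY+c\sum\eta^2q^2-C\Xi-\theta\le[\|\beta\|^2]\le-cY+C\sum\eta^2q^2+C\Xi+\theta.\label{eq:beta}
\end{gather}
If $\bar a^2\ge p$ throughout the interval, then also
\begin{gather}
[\|W\|^2]\le-cX+C\sum\big(\eta p^2/\bar a^2+\eta^2\bar a^2\big)+\theta,\label{eq:Wup}\\
X\ge c\sum\eta^2\bar a^2-C\theta.\label{eq:Wlow}
\end{gather}
\end{lemma}
\begin{proof}
In each case we compute the conditional mean and second moment of the increment. We will see that $\lambda$ times the second moment is at most $C\theta$ times the terms already present, so it is absorbed when we apply Lemma~\ref{lem:conc}.

\textbf{Step 1. The sink logits.} By Eq.~\eqref{eq:updates} and \eqref{eq:means}, $\E_j\Delta\alpha_v$ is the sum of a positive term of order $\eta a_v^2b_v\|W\|^2$, a negative term of order $\eta a_vb_v^2\kappa^2\|\beta\|^2$, and an error $O(\zeta\eta a_v^3b_v\|W\|^2)$. The first term absorbs the error. The second moment is at most $C\eta^2a_v^2b_v^2(\|W\|^2+\kappa^2\|\beta\|^2)$. This gives Eq.~\eqref{eq:alpha}.

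\textbf{Step 2. The sink value.} On a bigram sample, $\Delta\|\beta\|^2=-2\eta b_v\kappa\ip r\beta+\eta^2b_v^2\kappa^2\|r\|^2$. By Eq.~\eqref{eq:means} and \eqref{eq:noise}, its mean is the sum of a negative term of order $\eta q^2\|\beta\|^2$, a positive term of order $\eta^2q^2$, and an error $O(\eta\kappa\|\beta\|\bar a^2\|W\|^2)$. The second moment is at most $C\eta^2q^2\|\beta\|^2+C\eta^4q^4$. This gives Eq.~\eqref{eq:beta}.

\textbf{Step 3. Upper bound for the context values.} Suppose that $\bar a^2\ge p$. Then
\[
\E_j\Delta\|W\|^2\le-c\eta\bar a^2\|W\|^2+C\eta p\|W\|+C\eta^2\bar a^2,
\]
and the second moment is at most $C\eta^2\bar a^2(\|W\|^2+\eta^2)$. Applying the AM--GM inequality to $p\|W\|=(p/\bar a)(\bar a\|W\|)$ gives Eq.~\eqref{eq:Wup}.

\textbf{Step 4. Lower bound for the context values.} The choice of $U$ gives $|\ip U{\nabla F(W)}|\le\|W\|$. Hence $|\E_j\Delta w|\le\eta(\bar a^2+p)\|W\|$. By Eq.~\eqref{eq:noise}, $\E_j(\Delta w)^2\ge c\eta^2\bar a^2$. The second moment of $\Delta(w^2)=2w\Delta w+(\Delta w)^2$ is bounded as in Step 3. So on every subinterval,
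\[
[w^2]\ge-CX+c\sum\eta^2\bar a^2-\theta .
\]
Let $t'$ be the last time in $[s,t]$ with $\|W\|^2\le\bar\eta$. On $[s,t')$ we have $[w^2]\le\bar\eta\le\theta$, which gives Eq.~\eqref{eq:Wlow} on that interval. The step $t'$ adds at most $\bar\eta^2$ to $\sum\eta^2\bar a^2$. Every later step satisfies $\eta\bar a^2\|W\|^2\ge\eta^2\bar a^2$. If $t'$ does not exist, this last inequality holds at every step. This proves Eq.~\eqref{eq:Wlow}.
\end{proof}

\subsection{Trajectory bounds}

\begin{lemma}[The value matrix stays bounded]\label{lem:W}
We have $\|W_\sigma-W^\circ\|\le R$.
\end{lemma}
\begin{proof}
Suppose not. Let $s$ be one step after the last time before $\sigma$ with $\|W-W^\circ\|\le R-1$. On $[s,\sigma)$, Eq.~\eqref{eq:regret} and \eqref{eq:confine} give $\E_j\Delta G\le-c\eta(\bar a^2+p)$. Also $\E_j(\Delta G)^2\le C\eta^2(\bar a^2+p)$. Hence $[G]\le\theta$. But $[G]>R^2-(R-1+C\bar\eta)^2>1$, a contradiction.
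\end{proof}

\paragraph{Crossing intervals.} We use the following observation repeatedly. Let $g_v$ denote either $a_v$ or $b_v$, and let $\bar g$ be its maximum over a given nonempty set of tokens. Suppose that $\bar g\ge\delta$ at time $0$, and that $\bar g$ first falls below $\delta/4$ at a time $t_1\le\sigma$. Let $s$ be the last earlier time with $\bar g\ge\delta$, and let $v$ attain the maximum at time $s$. Let $t\le t_1$ be the first time after $s$ with $g_v<\delta/4$. Since $|\mathrm d\log g_v/\mathrm d\alpha_v|\le1$ and the steps are small,
\begin{equation}\label{eq:cross}
\delta/4\le g_v\le\bar g\le2\delta\ \text{ on }[s,t),\qquad [\alpha_v]>1\ \text{ if }g=a,\qquad[\alpha_v]<-1\ \text{ if }g=b .
\end{equation}

\begin{lemma}[The first token keeps receiving attention]\label{lem:b}
For all $v$ and $t\le\sigma$, we have $b_{v,t}\ge c$. In particular, $q\asymp\kappa$.
\end{lemma}
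\begin{proof}
Consider an interval as in Eq.~\eqref{eq:cross} with $g=b$ and $\delta\le1/8$. Suppose that $\omega\le\bar b\le\Gamma\omega$ on it, for some $\Gamma\ge1$ and $\omega\ge\delta/4$. On this interval $a_v\ge3/4$, so $\bar a^2\ge p$ and $A_v\ge c\delta X$. By Eq.~\eqref{eq:beta},
\[
B_v\le(2\delta/\omega)^2\,Y\le C\Gamma^2\delta^2\sum\eta^2+C\zeta X+C\zeta^2 .
\]
Eq.~\eqref{eq:alpha} and \eqref{eq:Wlow} then give, for small $\zeta$,
\[
-1>(c\delta-C\zeta)X-C\Gamma^2\delta^2\sum\eta^2-C\zeta^2\ge(c\delta-C\Gamma^2\delta^2)\sum\eta^2-C\zeta^2 .
\]
This is impossible if $\delta\Gamma^2$ is small enough.

First take the set of all non-trigger tokens, with $\omega=\delta/4$ and $\Gamma=8$. For a small $\delta=\delta_1$ below the initial value of $\bar b$, we conclude that $\bar b\ge\delta_1/4$ up to time $\sigma$. Next take the set $\{v\}$, with $\omega=\delta_1/4$ and $\Gamma=1/\omega$. For a small $\delta=\delta_2\le\delta_1$ below all initial values $b_{v,0}$, we conclude that $b_v\ge\delta_2/4$ up to time $\sigma$.
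\end{proof}

\begin{lemma}[Growth of the peak]\label{lem:peak}
For all $t\le\sigma$, we have $\kappa_t^2\asymp\rho_t$.
\end{lemma}
\begin{proof}
Let $h(m)=m^2+2\log m$ and $J=h(m)+\|\beta\|^2$. We show by induction that $J\ge1$ and $m\ge1/2$. We have $h'(m)=2/(m\kappa^2)$, and $h''$ is bounded on $[1/4,\infty)$. By Eq.~\eqref{eq:updates}, the first-order terms in $\Delta J$ cancel. So, before clipping,
\[
\Delta J=\|\Delta\beta\|^2+O((\Delta m)^2)=(1+O(\zeta^2))\|\Delta\beta\|^2\ge0 .
\]
Clipping can only lower $J$, and it leaves $J\ge h(M)\ge M^2\ge1$. Since $\|\beta\|\le2\zeta\le1$, the bound $J\ge1$ implies $h(m)\ge0$, and hence $m\ge1/2$. This completes the induction. It follows that $J\asymp1+m^2=\kappa^{-2}$.

Before clipping, we thus have $\Delta(J^2)\asymp Z:=\|\Delta\beta\|^2/\kappa^2$. Here $0\le Z\le2\eta^2$, and $\E_jZ\ge c\eta^2$ by Lemma~\ref{lem:b} and Eq.~\eqref{eq:noise}. On the good event,
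\[
cS_t-\theta\le\sum_{j<t}Z_j\le2S_t .
\]
The upper bound and $m\le M$ give $J_t\le C\min\{\sqrt{1+S_t},M^2\}$. If no clipping has occurred by time $t$, the lower bound and $J\ge1$ give $J_t^2\ge c(1+S_t)$. Otherwise $J_t\ge M^2$. In both cases $J_t\asymp1/\rho_t$.
\end{proof}

\begin{lemma}[The sink follows the peak]\label{lem:sink}
For all $t\le\sigma$, we have $\bar a_t\le C\rho_t$.
\end{lemma}
\begin{proof}
Let $\Lambda\ge2$. Suppose that $t\le\sigma$ is the first time at which $a_v>4\Lambda\rho$ for some $v$. Let $s$ be the last earlier time with $a_v\le\Lambda\rho$. On $[s,t)$ we have
\[
\Lambda\rho/2\le a_v\le\bar a\le4\Lambda\rho,\qquad \bar a^2\ge\rho^2\ge p .
\]
Moreover, $[\log a_v]>\log4-\log(\rho_s/\rho_t)$, and
\[
\log(\rho_s/\rho_t)\le\frac12\sum\frac{\eta^2}{1+S}\le\frac12\sum\eta^2\rho^2 .
\]
By Lemma~\ref{lem:b}, $\mathrm d\log a_v/\mathrm d\alpha_v=-b_v\in[-1,-c]$ between the two endpoints. The mean value theorem gives
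\begin{equation}\label{eq:sinkup}
[\alpha_v]\le-1+C\sum\eta^2\rho^2 .
\end{equation}
We now bound $[\alpha_v]$ from below. By Eq.~\eqref{eq:beta}, for a suitable constant $C_0$, all partial sums starting at $s$ of
\[
z_j=\eta q^2\|\beta\|^2-C_0\big(\eta^2q^2+\zeta\eta\bar a^2\|W\|^2\big)
\]
are at most $C\zeta^2$. Since $\rho_j\le1$ is positive and nonincreasing, summation by parts gives $\sum\rho_jz_j\le C\zeta^2$. With Lemma~\ref{lem:peak}, this yields
\[
B_v\le4\Lambda\sum\rho\,\eta q^2\|\beta\|^2\le C\Lambda\Big(\sum\eta^2\rho^2+\zeta X+\zeta^2\Big).
\]
Also $A_v\ge cX$, and $X\ge c\Lambda^2\sum\eta^2\rho^2-C\theta$ by Eq.~\eqref{eq:Wlow}. For small $\zeta$, Eq.~\eqref{eq:alpha} gives
\[
[\alpha_v]\ge(c\Lambda^2-C\Lambda)\sum\eta^2\rho^2-C\Lambda\zeta^2 .
\]
This contradicts Eq.~\eqref{eq:sinkup} when $\Lambda$ is large and $\zeta$ is small.
\end{proof}

\begin{lemma}[The sink value weights stay small]\label{lem:betasmall}
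If $\rho_j^{3/2}\|W_j\|^2\le\zeta^2$ for all $j<\sigma$, then $\|\beta_\sigma\|\le\zeta$.
\end{lemma}
\begin{proof}
Suppose not. Let $s$ be one step after the last time before $\sigma$ with $\|\beta\|\le\zeta/2$. By Lemmas~\ref{lem:b}--\ref{lem:sink}, each step of $[s,\sigma)$ contributes at most
\[
\eta\rho\,(-c\zeta^2+C\bar\eta+C\zeta^3)\le0
\]
to the upper bound in Eq.~\eqref{eq:beta}. Hence $[\|\beta\|^2]\le\theta\le\zeta^2/4$. But $[\|\beta\|^2]>\zeta^2-(\zeta/2+C\bar\eta)^2\ge\zeta^2/2$, a contradiction.
\end{proof}

The next lemma is the source of all our lower bounds.

\begin{lemma}[The sink cannot outrun the peak]\label{lem:barrier}
There is a constant $C_1\ge1$, which may depend on $\zeta$, with the following property. Suppose that $T<H$ and $0<\rho_\ast\le\rho_T$ satisfy
\begin{equation}\label{eq:budget}
\rho_\ast^2\ge C_1p,\qquad\sum_{j<T}\Big(\frac{C_1\eta_jp^2}{\rho_\ast^2}-\eta_j^2\rho_\ast^2\Big)_+\le\frac14 .
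\end{equation}
Then $\tau\ge\sigma>T$. Moreover, $\bar a_t\ge c\rho_\ast$ and $\|W_t\|\le\zeta$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $\delta=\delta_3\le\min\{\bar a_0,1/4\}$. Let $t_1$ be the minimum of $T$, $\sigma$, and the first time at which $\bar a<\delta\rho_\ast/4$.

\textbf{Step 1. The context values stay small.} On $[0,t_1)$ we have $p/\bar a^2\le16/(C_1\delta^2)$. For large $C_1$, Eq.~\eqref{eq:Wup} applies there. Each step with $\|W\|>\zeta/2$ contributes
\[
\eta\bar a^2\big(-c\|W\|^2+Cp^2/\bar a^4+C\eta\big)\le0
\]
to its right-hand side. The argument of Lemma~\ref{lem:betasmall} therefore gives $\|W_t\|\le\zeta$ for all $t\le t_1$.

\textbf{Step 2. The attention on the context does not collapse.} Suppose that $\bar a_{t_1}<\delta\rho_\ast/4$. Take the interval in Eq.~\eqref{eq:cross} for $g=a$, all non-trigger tokens, and the level $\delta\rho_\ast$. On it, $A_v\le X$ and $B_v\ge c\delta\rho_\ast Y$. By Lemmas~\ref{lem:b} and \ref{lem:peak}, $q^2\ge c\rho_\ast$. Eq.~\eqref{eq:beta}, Eq.~\eqref{eq:Wup} and Step 1 give
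\[
Y\ge c\rho_\ast\sum\eta^2-C\zeta X-C\zeta^2,\qquad X\le C\zeta^2+C\sum\Big(\frac{\eta p^2}{\delta^2\rho_\ast^2}+\delta^2\eta^2\rho_\ast^2\Big).
\]
Substituting into Eq.~\eqref{eq:alpha}, we obtain
\[
1<[\alpha_v]\le C\zeta^2+\sum\Big(\frac{C\eta p^2}{\delta^2\rho_\ast^2}-(c\delta-C\delta^2)\eta^2\rho_\ast^2\Big).
\]
Fix $\delta$ so that $c'=c\delta-C\delta^2\in(0,1]$, and take $C_1\ge C/(c'\delta^2)$. By Eq.~\eqref{eq:budget}, the right-hand side is at most $C\zeta^2+1/4<1$, a contradiction.

\textbf{Step 3. The process is not stopped.} By Step 2, $t_1=\min\{T,\sigma\}$, and both claimed bounds hold up to $t_1$. Suppose that $\sigma\le T$. Then $\sigma<H$ and $\rho_\sigma^2\ge p$. Step 1 and the choice of $\zeta$ exclude $\sigma=\tau$. Lemmas~\ref{lem:W} and \ref{lem:betasmall} exclude the two remaining conditions in Eq.~\eqref{eq:stop}. Hence $\sigma>T$.
\end{proof}

\section{Proofs of the Theorems}

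We work on the good event. For a constant step size, we apply Appendix~\ref{app:tools} with $\bar\eta=\eta$. In that case, for small $\eta$, both conditions in Eq.~\eqref{eq:budget} follow from
\begin{equation}\label{eq:simple}
\rho_\ast^4\ge C_1p^2/\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:emerge}: Emergence}\label{app:emerge}

Let $t$ be in the stated range. Take $T=2t<H$ and $\rho_\ast=\rho_{2t}$. Then $\rho_\ast^2\ge1/(3\eta^2t)$, so Eq.~\eqref{eq:simple} holds when $t\le c\eta^{-3/2}p^{-1}$. Lemma~\ref{lem:barrier} gives $\tau\ge\sigma>2t$, which is (d). Together with Lemmas~\ref{lem:peak} and \ref{lem:sink}, it also gives
\[
\bar a\asymp\kappa^2\asymp\rho_\ast\asymp(\eta^2t)^{-1/2}\qquad\text{on }[t,2t].
\]
This proves (c). Since $\alpha_v=\log(b_v/a_v)$ and $b_v\asymp1$, it also proves (a).

On $[t,2t)$ we have $\bar a^2\ge p$ and $\sum\eta^2\bar a^2\asymp1$. Hence $X\ge c$ by Eq.~\eqref{eq:Wlow}. By Eq.~\eqref{eq:beta},
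\[
Y\le C(\eta^2t\rho_\ast+X+1)\le CX/\rho_\ast .
\]
Now $Y\asymp\eta\sum\|\val_{\bos}\|^2$ and $X\asymp\eta\rho_\ast^2\sum\E_{\mathcal D_v}\|Wx\|^2$. This proves (b). \qed

\subsection{Proofs of Theorems~\ref{thm:threshold}(a) and~\ref{thm:tradeoff}(a): Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Take $\rho_\ast=M^{-2}$ and $T=H-1$. The hypothesis on $M$ gives Eq.~\eqref{eq:simple}. By Lemma~\ref{lem:barrier}, $\tau\ge H$ and $\bar a_t\ge cM^{-2}$ for $t<H$. The latter implies $\min_v\alpha_{v,t}\le2\log M+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Let $\eta_\ast=\min\{\bar\eta,p^2M^8\}$. Then $\eta_\ast\ge p^2$ and $T^\star=\eta_\ast^{-3/2}p^{-1}\le p^{-4}$. Since $\bar\eta\le c/\log(1/p)$, we have $p^{-4}<H$. Set
\[
\rho_\ast^2=\frac p{2\sqrt{\eta_\ast}},\qquad T=\Big\lfloor\frac{T^\star}{8C_1^2}\Big\rfloor .
\]
We first check that $\rho_T\ge\rho_\ast$. If $\eta_\ast=p^2M^8$, then $\rho_T^2\ge M^{-4}=2\rho_\ast^2$. If $\eta_\ast=\bar\eta$, then
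\[
1+S_T\le1+\bar\eta^2T^\star=1+\sqrt{\bar\eta}/p\le\rho_\ast^{-2}.
\]
Next, $\rho_\ast^2\ge C_1p$ because $\bar\eta$ is small. Finally, whatever step size the schedule chooses,
\[
\frac{C_1\eta p^2}{\rho_\ast^2}-\eta^2\rho_\ast^2\le\frac{C_1^2p^4}{4\rho_\ast^6}=\frac{2C_1^2}{T^\star}.
\]
So Eq.~\eqref{eq:budget} holds, and Lemma~\ref{lem:barrier} gives $\tau\ge T+1>T^\star/(8C_1^2)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:threshold}(b), \ref{thm:tradeoff}(b) and~\ref{thm:gate}: Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
The lower bound on $\tau$ follows from Theorem~\ref{thm:tradeoff}(a). For the upper bound, let $\delta$ be a small constant, chosen after $\theta$. Put
\[
u^2=\frac{\delta p}{\sqrt\eta},\qquad T=\Big\lceil\frac1{\eta^2u^2}\Big\rceil .
\]
With suitable constants in the hypotheses, we have $M^{-2}\le u$, $5p\le u^2\le\delta$ and $2T<H$. It follows that
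\[
p\le u^2/5\le\rho_j^2\le u^2\qquad\text{for }T\le j\le2T .
\]
We show that $\tau\le2T$.

\textbf{Step 1. If $\sigma\le2T$, then $\sigma=\tau$.} By Lemma~\ref{lem:W}, it suffices to verify the hypothesis of Lemma~\ref{lem:betasmall}. For $j<\sigma$ we have $\|W_j\|\le C$. So there is a constant $\rho^\circ>0$, depending on $\zeta$, such that the hypothesis holds whenever $\rho_j\le\rho^\circ$. If $\rho_j>\rho^\circ$, we apply Lemma~\ref{lem:barrier} with horizon $j$ and $\rho_\ast=\rho^\circ$. Eq.~\eqref{eq:simple} holds because $\eta\ge Cp^2$. This gives $\|W_j\|\le\zeta$, as required.

\textbf{Step 2. A Lyapunov function.} Suppose that $\sigma>2T$. On $[T,2T)$, Lemmas~\ref{lem:b}--\ref{lem:sink} give
\begin{equation}\label{eq:region}
b_v\ge c\ \text{ for all }v,\qquad\kappa^2\le Cu,\qquad\bar a\le Cu .
\end{equation}
By Eq.~\eqref{eq:means} and \eqref{eq:regret}, and then by the AM--GM inequality,
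\begin{align*}
\E_j\Delta G&\le-\varepsilon\eta p+C\eta\bar a^2\|W\|+C\eta^2u^2\\
&\le-\tfrac34\varepsilon\eta p+C\eta\bar a^4\|W\|^2/p+C\eta^2u^2 .
\end{align*}
Also $\E_j(\Delta G)^2\le C\eta^2u^2$ and $|\Delta G|\le C\eta$.

Let $\Phi=\sum_va_v^2$. On a sample with query $v$, we have $\Delta\Phi=-2a_v^2b_v\Delta\alpha_v+O(a_v^2(\Delta\alpha_v)^2)$. The moments computed in Step 1 of Lemma~\ref{lem:drift} give
\[
\E_j\Delta\Phi\le-c\eta\bar a^4\|W\|^2+C\eta\bar a^3\kappa^2\|\beta\|^2,\qquad
\E_j(\Delta\Phi)^2\le C\eta^2\bar a^6(\|W\|^2+\kappa^2\|\beta\|^2).
\]
Also $|\Delta\Phi|\le C\eta\bar a^3$. Define $\Psi=G+C_2\Phi/p$. For a large constant $C_2$ that does not depend on $\delta$,
\[
\E_j\Delta\Psi\le-\tfrac34\varepsilon\eta p-2\eta\bar a^4\|W\|^2/p+C\eta u^3\kappa^2\|\beta\|^2/p+C\eta^2u^2 .
\]

\textbf{Step 3. Concentration.} We apply Lemma~\ref{lem:conc} once more, with $\lambda=\eta^{-1/2}$. The increments are $\Delta\Psi$, multiplied by the indicator that $T\le j<\sigma$ and that Eq.~\eqref{eq:region} holds at time $j$. This indicator is known before step $j$. Since $\sqrt\eta\,u^2=\delta p$, we have $\lambda|\Delta\Psi|\le C\sqrt\eta+C\delta\le1$ and
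\[
\lambda\,\E_j(\Delta\Psi)^2\le C\delta\eta p+C\delta\,\eta\bar a^4(\|W\|^2+\kappa^2\|\beta\|^2)/p .
\]
Moreover, $L/\lambda\le\eta^{-1/2}$ and $\eta^2u^2\le\delta\eta p$. Write $X'=\sum\eta\bar a^4\|W\|^2$. Outside an event of probability $8e^{-L/2}$, for small $\delta$, we obtain on $[T,2T)$ that
\begin{equation}\label{eq:psi}
[\Psi]\le-\tfrac12\varepsilon\eta pT-X'/p+Cu^3Y/p+\eta^{-1/2}.
\end{equation}

\textbf{Step 4. Conclusion.} Since $\|W\|\le C$ and $q\asymp\kappa$, the Cauchy--Schwarz inequality gives $\Xi\le C\sqrt{YX'}$. Eq.~\eqref{eq:beta} therefore implies
\[
Y\le C(\eta^2uT+1+X')\le C(1/u+X').
\]
Substitute this into Eq.~\eqref{eq:psi}. Because $u^2\le\delta$, the term $-X'/p$ absorbs $Cu^3X'/p$. We have $\Psi_{2T}\ge0$ and $\Psi_T\le C+Cu^2/p$, where $u^2/p=\delta\eta^{-1/2}$. Hence
\[
\tfrac12\varepsilon\eta pT\le C\eta^{-1/2},
\]
with $C$ independent of $\delta$. On the other hand, $\eta pT\ge p/(\eta u^2)=\delta^{-1}\eta^{-1/2}$. This is a contradiction for small $\delta$. Thus $\sigma\le2T$, and Step 1 gives $\tau=\sigma\le4\delta^{-1}\eta^{-3/2}p^{-1}$.

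It remains to bound the excess bigram risk at time $\tau$. Since $\psi_v(f)\le\|f\|^2/2$, it is at most $\kappa^2\|\beta\|^2+\bar a^2\|W\|^2\le C\rho_\tau$. The lower bounds on $\tau$ and $M$ give $\rho_\tau\le C(p^2/\eta)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
For a small $c$, the step size $\eta=\min\{\bar\eta,cp^2M^8\}$ satisfies the condition on $M$ in Theorem~\ref{thm:threshold}(b). When $M$ and $\bar\eta/p^2$ exceed large enough constants, it also satisfies the condition on $\eta$. Hence $\tau\le C\eta^{-3/2}p^{-1}\le CT^\star$ with probability at least $1-e^{-c/\eta}\ge1-e^{-c/\bar\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
The gated head corresponds to $\beta\equiv0$ and $\kappa\equiv0$. Define $\rho_t$ with $M=\infty$, and omit the increments that involve $\beta$ from the good event. Lemmas~\ref{lem:drift} and \ref{lem:W} hold with $B_v=Y=\Xi=q=0$. Eq.~\eqref{eq:alpha} gives $[\alpha_v]\ge-\theta$, so the bound $b_v\ge c$ of Lemma~\ref{lem:b} holds.

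The proof of Lemma~\ref{lem:sink} and Steps 2--4 above use Lemma~\ref{lem:peak} only through the bound $\kappa^2\le C\rho$, which is now trivial. Step 1 follows from Lemma~\ref{lem:W} alone, because the last condition in Eq.~\eqref{eq:stop} never occurs. Hence $\tau\le2T$ as before.
\end{proof}

\end{document}
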